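# Exact collapsed Gibbs sampling for Bayesian sparse regression at the cost of a bounded number of conjugate gradient solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs samplers for regression under global-local shrinkage priors face two difficulties: the coefficients $\beta$ are expensive to draw, and the global scale $\tau$ mixes slowly. The prior-preconditioned conjugate gradient (CG) sampler addresses the first by never factorizing a matrix. The known remedy for the second integrates $\beta$ out of the update of $\tau$, which introduces a determinant and brings the factorization back. In this article, we show that the determinant is unnecessary. We draw $(\tau,\beta)$ exactly from their joint conditional distribution with finitely many matrix-vector products, for every data set and every prior on $\tau$ with bounded support. For linear, probit and other latent Gaussian models, the expected cost under the model is a constant number of CG solves, independently of the sample size, the number of predictors, the design matrix and the local scales. For Pólya-Gamma logistic regression with bounded prior variance of the log-odds, it is $O(\log^4 n)$ solves. For arbitrary data, the cost is at most linear in a measure of posterior spread, and we prove that this dependence cannot be improved.

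*Keywords:* conjugate gradient, coupling from the past, horseshoe prior, Lanczos method, log-determinant, perfect sampling

## 1 Introduction

Bayesian sparse regression of an outcome $y$ on an $n\times p$ design matrix $X$ commonly uses a prior
$$\beta_j\mid\lambda_j,\tau\sim\mathcal N(0,\tau^2\lambda_j^2),$$
with a global scale $\tau$ independent of the local scales $\lambda_j$. In many models, conditioning on auxiliary variables makes the likelihood of $\beta$ proportional to $\exp\{-\frac12(\tilde y-X\beta)^\top\Omega(\tilde y-X\beta)\}$, where $\Omega=\operatorname{diag}(\omega)$. In logistic regression, for example, the $\omega_i$ are Pólya-Gamma variables and $\tilde y_i=(y_i-\frac12)/\omega_i$ (Polson et al. 2013).

Write $g=\tau^2$, $\Lambda=\operatorname{diag}(\lambda)$, and
$$A=\Lambda X^\top\Omega X\Lambda,\qquad m=\Lambda X^\top\Omega\tilde y,\qquad \Phi_g=I+gA,\qquad Q(g)=\tfrac g2\,m^\top\Phi_g^{-1}m .$$
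Let $\pi$ be the prior of $g$. Given $\lambda,\omega,\tilde y$, the joint law of $(g,\beta)$ is
$$g\sim\Pi(dg)\propto\det(\Phi_g)^{-1/2}e^{Q(g)}\,\pi(dg),\tag{1.1}$$
$$\tau^{-1}\Lambda^{-1}\beta\mid g\sim\mathcal N(\tau\Phi_g^{-1}m,\ \Phi_g^{-1}).\tag{1.2}$$

Nishimura and Suchard (2023) sample (1.2) by solving a linear system with CG. The matrix $\Phi_g$ is their *prior-preconditioned* matrix. Its eigenvalues cluster under sparsity, so a modest number of products with $X$ and $X^\top$ replaces an $O(np^2+p^3)$ computation. Their sampler updates $\tau$ conditionally on $\beta$. They use the bridge prior, under which $\lambda$ can be integrated out of that update. Under the horseshoe prior, conditioning on $\beta$ can make the chain mix very slowly (Polson et al. 2014, Chin et al. 2026).

A second line of work improves the mixing by targeting (1.1). Johndrow et al. (2020) use a Metropolis step. Chin et al. (2026) sample (1.1) directly, by numerical integration after a spectral decomposition. Both evaluate the determinant, at a cost cubic in $\min(n,p)$ per scan unless the matrix is approximated. The determinant can also be traded for an auxiliary Gaussian vector (Weingarten and Petcher 1981, Ellam et al. 2017, Kielstra and Lindsey 2025). That gives a Markov chain on an enlarged space, but not a draw from (1.1).

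We ask whether the CG sampler can draw $\tau$ together with $\beta$, exactly and at comparable cost. The question is specific to the prior preconditioner, under which changing $\tau$ only rescales and shifts a fixed matrix. A single Krylov space then serves all values of $\tau$. The obstacle is that a determinant ratio can require order $p$ products to evaluate within a small constant factor, even when CG converges in two steps.

The answer is nevertheless yes. Theorem 2.3 gives an exact sampler whose cost is controlled by the spread of $\Pi$, and Theorem 2.4 shows that this dependence is optimal. Theorems 3.1 and 3.2 bound the spread under regression models, with no assumption on the correlation structure of $X$. To our knowledge, this is the first exact sampler for (1.1) that needs only a dimension-free number of solves.

Section 2 develops the sampler, and Section 3 studies its cost under regression models. The proofs are in the appendices.

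## 2 Collapsed conjugate gradient sampler

Throughout, $\pi$ is a probability measure on a bounded interval $(0,G]$. This includes the uniform prior on $\tau\in(0,1)$ used by Chin et al. (2026). Section 2.5 treats unbounded priors.

We assume exact arithmetic and measure cost by the number of products with $A$, each consisting of one product with $X$ and one with $X^\top$. Vector operations and calculations with explicit functions of one variable are not counted. The eigenvalues of $A$ are $a_1\ge\dots\ge a_p\ge0$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

### 2.1 Handling all global scales with one Lanczos run

Put $\kappa=1+Ga_1$ and $\epsilon=(p+\kappa+G\|m\|^2)^{-1}$. Let $N$ be the smallest degree of a polynomial $R$ with $R(0)=1$ and $|R|\le\epsilon$ on the spectrum of $\Phi_G$. This is the number of iterations after which CG is guaranteed relative error $\epsilon$ in the $\Phi_G$-norm. We call $N$ products one *solve*. The usual argument for outlying eigenvalues (Nishimura and Suchard 2023, Appendix B) gives
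$$N\le\min_{0\le s<p}\Big\{s+\Big\lceil\tfrac12(1+Ga_{s+1})^{1/2}\log(2/\epsilon)\Big\rceil\Big\}.\tag{2.1}$$
The sampler does not need to know $N$ or $\kappa$.

Define
$$\delta_i(g,g')=\log\frac{1+g'a_i}{1+ga_i},\qquad f_\alpha(t)=\frac{e^{\alpha t}-1}{\alpha},\qquad f_0(t)=t .$$
A *batch* consists of $k$ independent vectors $z_1,\dots,z_k\sim\mathcal N(0,I_p)$. It determines the random function
$$S_\alpha(g,g')=\frac1{2k}\sum_{l=1}^k z_l^\top f_\alpha(\log\Phi_{g'}-\log\Phi_g)\,z_l=\frac12\sum_{i=1}^p\xi_i\,f_\alpha\{\delta_i(g,g')\},\tag{2.2}$$
where the $\xi_i$ are independent $\chi^2_k/k$ variables. The case $\alpha=0$ is the usual unbiased trace estimator of $\frac12\log(\det\Phi_{g'}/\det\Phi_g)$. In general, the bias of $S_\alpha$ is
$$\Delta_\alpha(g,g')=\frac12\sum_{i=1}^p\big[f_\alpha\{\delta_i(g,g')\}-\delta_i(g,g')\big]\ge0 .$$

**Proposition 2.1.** *Apply $jN$ Lanczos steps for $A$ to each of $m,Az_1,\dots,Az_k$. With no further products, one obtains approximations to $Q(g)$ and $S_\alpha(g,g')$ for all $g,g'\in(0,G]$ and $\alpha\in[0,1)$. One also obtains a computable bound on their errors, valid for all these arguments, whose expectation is at most $\epsilon^{2j-4}$.*

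Reusing a Krylov space across shifts is a classical way to choose regularization parameters (Golub and von Matt 1997, Frommer and Maass 1999). Here the error bound is computable because prior preconditioning guarantees $\Phi_g\succeq I$. An accept-reject decision can therefore be made exactly, by iterating until the bound settles it, as in Li et al. (2016).

### 2.2 Generating global scale without determinant

The sampler proceeds in independent *rounds*. A round of size $k\ge64$ uses three independent batches, indicated by superscripts, to construct a random map $\varphi$ of $(0,G]$.

1. *Anchor.* Compute a function $h_0$ uniformly within 1 of $Q+S^{(0)}_0(\cdot,G)$. Draw $g_0$ from the law proportional to $e^{h_0}\pi$.
2. *Proposal.* Compute a function $h_1$ uniformly within 1 of $Q+S^{(1)}_{4/k}(\cdot,g_0)$. Draw $g'$ from the law proportional to $e^{h_1}\pi$.
3. *Update.* Draw $U\sim\mathrm{Unif}(0,1)$ and let
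$$L(g)=Q(g')-Q(g)-S^{(2)}_{1/k}(g,g')+h_1(g)-h_1(g').$$
Define $\varphi(g)=g'$ if $\log U\le L(g)$, and $\varphi(g)=g$ otherwise.
4. *Check.* Compute a number $L_*\in[\inf L-1,\ \inf L]$. The round *closes* if $\log U\le L_*$. In that case $\varphi$ is constant.

Fix $\theta>0$ and give round $j$ the size $k_j=\lceil64(1+\theta)^{j-1}\rceil$. If $J$ is the first round that closes and $g'_J$ is its proposal, return
$$g=\varphi_1\circ\dots\circ\varphi_{J-1}(g'_J).\tag{2.3}$$

Step 3 represents the determinant by $k$ auxiliary vectors, one for each $k$-th root. This device comes from lattice field theory (Clark and Kennedy 2007) and is related to the exchange algorithm (Murray et al. 2006). Equation (2.3) is coupling from the past (Propp and Wilson 1996), applied to an independence sampler as in Murdoch and Green (1998) and Corcoran and Tweedie (2002).

The new ingredient is the deliberate bias in Step 2. A round can close only if every state accepts the same proposal. The exponent $4/k$ widens the tails of the proposal enough to absorb the noise and bias of Step 3 at all states simultaneously.

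### 2.3 Generating coefficients without truncation error

Stopping CG early leaves an error in the draw of $\beta$. De Forcrand (1999) and Gilavert et al. (2015) correct such errors by a Metropolis step. The inequality $\Phi_g\succeq I$ allows an exact independent draw instead.

**Proposition 2.2.** *Fix $g\le G$ and write $\Phi=\Phi_g$. Run CG to find $\mu$ whose residual $r=\tau m-\Phi\mu$ satisfies $\|r\|^2\le1/p$. Then repeat the following steps until acceptance.*

1. *Draw $z\sim\mathcal N(0,I_p)$. Run CG from zero with right-hand side $z$ until its residual polynomial $R$ satisfies $z^\top\Phi R(\Phi)^2z\le1/(4p^2)$. Let $P$ be the polynomial $P(\nu)=\{1+(\nu-1)R(\nu)^2\}/\nu$.*
2. *Draw $b=\tau\Lambda X^\top\Omega^{1/2}\eta+\eta'\sim\mathcal N(0,\Phi)$, with $\eta,\eta'$ independent standard Gaussian vectors. Set $v=(1+1/p)^{1/2}P(\Phi)b$.*
3. *Accept $\beta=\tau\Lambda(\mu+v)$ with probability*
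$$\exp\Big\{r^\top v-\tfrac12v^\top\Phi v+\tfrac12b^\top\Phi^{-1}b-\tfrac{p+1}2\|r\|^2\Big\},\tag{2.4}$$
*running CG on $b$ until the decision is determined.*

*The output has exactly the law (1.2), and the expected number of products is at most $CN$.*

### 2.4 Computational complexity and role of posterior spread

Define the *spread* of $\Pi$ by
$$\bar\rho=\int\rho(g_0)\,\Pi(dg_0),\qquad \rho(g_0)=\min\Big\{\rho\ge1:\int e^{\Delta_{1/\rho}(g,g_0)}\,\Pi(dg)\le2\Big\}.$$
For small $\alpha$ we have $\Delta_\alpha\approx\alpha\|\delta\|^2/4$. The spread thus measures the size of $\|\delta(g,g_0)\|^2$ for two independent posterior draws. By (A.2) below, it always satisfies
$$\bar\rho\le\sup_{g_0}\rho(g_0)\le\min(n,p)\,(1+\log\kappa)^2.\tag{2.5}$$

**Theorem 2.3.** *For every data set, every $\pi$ on $(0,G]$ and every $\theta>0$, the procedure (2.3) followed by Proposition 2.2 terminates almost surely. Its output has exactly the joint law (1.1)–(1.2). When $\theta$ is a suitable absolute constant, the expected number of products is at most $C\bar\rho N$.*

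The next result shows that the factor $\bar\rho$ is necessary, even for approximate sampling.

**Theorem 2.4.** *Let $\pi$ be uniform on $\{1,3\}$. For every integer $r\ge1$, there is a family of data sets with $n=p=2r+1$, $N\le2$ and $\bar\rho\le r+1$ with the following property. Suppose a randomized algorithm accesses $X$ only through matrix-vector products and samples within total variation distance $1/50$ of $\Pi$ on each data set. Then its expected number of products is at least $cr-1$ on one of them.*

The proof is a trace-estimation lower bound in the spirit of Meyer et al. (2021), using rotational invariance as in Braverman et al. (2020). On the same matrices, it shows that order $p$ products are needed to estimate $\det\Phi_3/\det\Phi_1$ within a factor of $1.4$ with probability $2/3$. For lower bounds on the Gaussian draw alone, see Chewi et al. (2024) and Zhou and Suzuki (2026).

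### 2.5 Practical details on upper bound for global scale

The count $N$ refers to the largest permitted scale $G$. If the prior is unbounded, or $G$ is far above the posterior range of $g$, we can make $G$ part of the Gibbs state. Fix $W>0$ and, before each update, set $G=ge^{s}$ with $s\sim\mathrm{Unif}(0,W)$. Given $G$, the prior of $g$ is the original prior restricted to $[Ge^{-W},G]$, and all our results apply to this restricted prior.

The resulting chain has the correct stationary distribution. The square root in (2.1) is at most $e^{W/2}$ times its value at the current $\tau$, so a solve costs about as much as in the original CG sampler. The update also compares well with the collapsed Metropolis step, however that step is tuned within the window.

**Proposition 2.5.** *For every data set, the Dirichlet form of this update of $g$ is at least one quarter of that of any $\Pi$-reversible kernel whose jumps in $\log g$ are at most $W/2$.*

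## 3 Cost of sampler under regression models

Suppose that $y$ is generated from the Bayesian model and the Gibbs sampler is stationary. The inputs to every update then have their joint law under the model. By Theorem 2.3, the expected number of solves per scan is at most $C\,\mathbb E\bar\rho$.

There is a simple reason to expect this number to be small. The variance of $S_0(g,g')$ is $\|\delta\|^2/(2k)$. For nearby $g$ and $g'$, the sampling variance of their log-likelihood ratio is approximately $\|\delta\|^2/2$. The determinant ratio is therefore hard to estimate only between scales that the data already distinguish. Stein et al. (2013) exploit this relation to show that stochastic score equations are nearly efficient. Exact sampling requires a version that holds uniformly into the tails of the posterior.

Our bounds depend on the prior only through an entropy of the order of magnitude of $g$,
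$$H=\log\sum_{j\in\mathbb Z}\pi\big((e^j,e^{j+1}]\big)^{1/2}.$$
Suppose $\tau$ is uniform on $(0,\sqrt G)$, or half-Cauchy of any scale truncated to that interval. Then the masses are at most $Ce^{-|j-j_0|/2}$ for some $j_0$, so $H\le C$. For the windows of Section 2.5, we have $H\le\frac12\log(W+2)$ whatever the original prior.

### 3.1 Gaussian and latent Gaussian outcomes

**Theorem 3.1.** *Fix arbitrary $X$, $\lambda$ and $\omega$. If $g\sim\pi$ and $\tilde y\mid g\sim\mathcal N(0,\Omega^{-1}+gX\Lambda^2X^\top)$, then*
$$\mathbb E\bar\rho\le C(1+H)^2 .$$

The assumption holds conditionally on $(\lambda,\omega)$ in linear regression with Gaussian or Student-$t$ errors. With $\tilde y$ the latent response, it also holds in probit regression (Albert and Chib 1993) and in logistic regression as augmented by Holmes and Held (2006). In all these models, under the priors above and any prior on $\lambda$, an exact collapsed scan costs $O(1)$ solves on average.

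### 3.2 Logistic outcomes under Pólya-Gamma augmentation

Pólya-Gamma weights depend on $\beta$, so Theorem 3.1 does not apply to them directly. We use their representation as exit times of Brownian motions (Biane et al. 2001, Polson et al. 2013). Until the first exit, the paths form a Gaussian regression experiment, to which the argument for Theorem 3.1 does apply.

**Theorem 3.2.** *Fix arbitrary $X$ and $\lambda$. Let $\sigma^2=G\max_i\|\Lambda x_i\|^2$, where $x_i^\top$ is the $i$-th row of $X$. If $(g,\beta,y,\omega)$ is generated from the Pólya-Gamma augmented logistic model with $g\sim\pi$, then*
$$\mathbb E\bar\rho\le C(1+H)^2(1+\sigma)^2\log^4(2n).$$

Here $\sigma$ bounds the prior standard deviation of the log-odds given $\lambda$. The design and the number of predictors enter the bound in no other way.

## 4 Discussion

Prior preconditioning was introduced to cluster eigenvalues. We have used two further properties: it turns the global scale into a shift, and it gives a known lower bound on the spectrum. Together they allow the collapsed Gibbs sampler to be simulated exactly without forming or factorizing a matrix. Any mixing guarantee for that sampler carries over unchanged, because the transition kernel is the same.

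Exactness holds for all data, whereas the cost bounds of Section 3 average over the model. Theorem 2.4 shows that some assumption on the data is unavoidable. We have not optimized the constants, analyzed rounding errors or implemented the method, so we make no claim about computing times. We also do not know whether the factors involving $\sigma$ and $\log n$ in Theorem 3.2 are necessary. Models with several global scales would require new ideas, since their precision matrices need not commute.

## Appendix A. Proofs

We use the following elementary facts. The function $f_\alpha(t)$ is nondecreasing in $t$ and in $\alpha$, and $f_\alpha(t)-t$ increases with $|t|$ on each side of zero. Moreover,
$$f_{2\alpha}=f_\alpha+\tfrac\alpha2f_\alpha^2,\qquad f_\alpha(s+t)\le f_{2\alpha}(s)+f_{2\alpha}(t),\tag{A.1}$$
$$\alpha t^2/3\le f_\alpha(t)-t\le\alpha t^2\quad\text{if }|\alpha t|\le1.\tag{A.2}$$
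We also have
$$\delta_i(g,g')=\int_g^{g'}\frac{a_i}{1+\gamma a_i}\,d\gamma .\tag{A.3}$$
Thus the $\delta_i$ are additive over intervals and nonincreasing in $g$. They share a sign, and $\log\kappa\ge|\delta_1|\ge\dots\ge|\delta_p|$. Functions of vectors act coordinatewise. Two auxiliary lemmas are deferred to Appendix B.

### A.1 Proof of Proposition 2.1

Let $T$ be the tridiagonal matrix after $q$ Lanczos steps from a vector $v$. Let $t_1,\dots,t_q\ge0$ be its eigenvalues and $b_1,\dots,b_q$ the off-diagonal Lanczos coefficients. The $q$-th CG residual $r_\gamma$ for the system $\Phi_\gamma x=v$ satisfies
$$\|r_\gamma\|=\|v\|\,\gamma b_q\,\big|e_q^\top(I+\gamma T)^{-1}e_1\big|=\|v\|\prod_{i=1}^q\frac{\gamma b_i}{1+\gamma t_i},$$
which is nondecreasing in $\gamma$. The residual is orthogonal to the iterate, and $\Phi_\gamma\succeq I$. Hence, for all $\gamma\le G$,
$$0\le v^\top\Phi_\gamma^{-1}v-\|v\|^2e_1^\top(I+\gamma T)^{-1}e_1=r_\gamma^\top\Phi_\gamma^{-1}r_\gamma\le\|r_\gamma\|^2\le\|r_G\|^2 .\tag{A.4}$$
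For $q=jN$, compare CG with the $j$-th power of the polynomial defining $N$. Its optimality gives
$$\|r_G\|^2\le\kappa\,\epsilon^{2j}\|v\|^2.\tag{A.5}$$
Taking $v=m$ approximates $Q$ with the error bound $G\|r_G\|^2/2\le\epsilon^{2j-2}/2$.

For $S_\alpha$, let $V\sim\mathrm{Beta}(1-\alpha,1+\alpha)$. Then
$$f_\alpha\{\log(1+s)\}=\mathbb E\,\frac{s}{1+Vs}\qquad(s>-1).$$
Indeed, the power series agree because $\mathbb EV^j=(1-\alpha)_j/(j+1)!$, and both sides are analytic. Setting $s=(g'-g)a_i/(1+ga_i)$ and $\gamma=g+V(g'-g)$ gives
$$S_\alpha(g,g')=\frac{g'-g}{2k}\sum_{l=1}^k\mathbb E_V\big[z_l^\top Az_l-\gamma\,(Az_l)^\top\Phi_\gamma^{-1}(Az_l)\big].$$
Apply (A.4) with $v=Az_l$. The resulting error bound is $G^2/2$ times the average of the $k$ values of $\|r_G\|^2$. By (A.5), its expectation is at most $\kappa^3p\,\epsilon^{2j}/2\le\epsilon^{2j-4}/2$. ∎

### A.2 Proof of Proposition 2.2

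Since $R(0)=1$, the function $P$ is a polynomial. We have $\Phi P(\Phi)=I+E$ with $E=(\Phi-I)R(\Phi)^2\succeq0$. Hence $v^\top\Phi v\ge(1+1/p)\,b^\top\Phi^{-1}b$, and the exponent in (2.4) is at most
$$r^\top v-\frac{\|v\|^2}{2(p+1)}-\frac{p+1}2\|r\|^2\le0 .$$

Given $z$, the density of $v$ multiplied by (2.4) equals
$$\frac{\exp\{\frac12r^\top\Phi^{-1}r-\frac{p+1}2\|r\|^2\}}{(1+1/p)^{p/2}\det(I+E)}\times\mathcal N(v;\Phi^{-1}r,\Phi^{-1}).$$
An accepted $\mu+v$ therefore has the law in (1.2). The acceptance probability is the first factor, which is at least $\exp(-\frac32-\operatorname{tr}E)$.

With probability at least $\frac12$, all coordinates of $z$ in an eigenbasis of $\Phi$ exceed $1/(2p)$ in absolute value. On this event,
$$\operatorname{tr}E\le4p^2\,z^\top\Phi R(\Phi)^2z\le1 .$$
The expected number of attempts is thus bounded.

By (A.4) and (A.5), the tolerances for $\mu$ and $z$ are met after $CN$ products in expectation. The degree of $P$ is at most twice that of $R$. A comparison with $\log U$, for independent uniform $U$, is undecided at error bound $\varepsilon'$ with probability at most $4\varepsilon'$, because $\log U$ has density at most 1. Since $\mathbb E\|b\|^2\le p\kappa$ and $\epsilon\le\frac12$, summing (A.5) over $j$ shows that Step 3 also needs $CN$ products in expectation. Wald's identity completes the proof. ∎

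### A.3 Proof of Theorem 2.3

*Step 1: each round preserves $\Pi$.* Condition on $h_1$, and consider the measure proportional to
$$\exp\Big\{Q(g)-\frac12\sum_{l=1}^ku_l^\top\Phi_g^{1/k}u_l\Big\}\,\pi(dg)\,du_1\cdots du_k .$$
Its $g$-marginal is $\Pi$. Given $g$, the vectors $u_l=\Phi_g^{-1/(2k)}z_l^{(2)}$ have the correct conditional law, and
$$\frac12\sum_lu_l^\top\big(\Phi_{g'}^{1/k}-\Phi_g^{1/k}\big)u_l=S^{(2)}_{1/k}(g,g').$$
So $\varphi$ is a Gibbs update of the $u_l$ followed by an independence Metropolis–Hastings update of $g$. It preserves $\Pi$.

Steps 2–4 show that a round of size $k\ge\max(64,32\bar\rho)$ closes with probability at least an absolute constant $c_0>0$. Call $g_1$ *central* if $\rho(g_1)\le k/8$. By Markov's inequality, the central points have $\Pi$-mass at least $\frac34$.

*Step 2: estimates around a central point.* Let $g_1$ be central and write $\delta=\delta(g,g_1)$. Markov's inequality for $e^{\Delta_{8/k}}-1$ shows that $\Delta_{8/k}(g,g_1)\le\log3$ on a set of $\Pi$-mass at least $\frac12$.

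On this set every $|\delta_i|<k/8$, since otherwise (A.2) would give $\Delta_{8/k}\ge k/48>\log3$. Applying (A.2) again gives $4\|\delta\|^2/(3k)\le\log3$. Hence
$$\Pi\{\mathcal E(g_1)\}\ge\tfrac12,\qquad\text{where }\ \mathcal E(g_1)=\{g:\|\delta(g,g_1)\|^2\le k\}.\tag{A.6}$$

Let $\alpha\in\{0,4/k\}$, and let $\xi$ be the weights of a batch in (2.2). Put $u=f_{4/k}(\delta)$ and
$$Y=\tfrac12\sup_g\big\{\langle\xi-1,u\rangle-\tfrac2k\|u\|^2\big\}.$$
Since $\|\xi_i-1\|_{L^8}\le Ck^{-1/2}$, Lemma B.1 gives $\mathbb EY\le C$. By (A.1),
$$\tfrac12\langle\xi-1,\delta\rangle\le S_\alpha(g,g_1)-\tfrac12\sum_i\delta_i\le Y+\Delta_{8/k}(g,g_1).$$
Recall that $\Pi\propto\exp(Q+\frac12\sum_i\delta_i)\,\pi$. Suppose $h$ is within 1 of $Q+S_\alpha(\cdot,g_1)$. Using centrality to bound the normalizing constant, we find that the law proportional to $e^h\pi$ has $\Pi$-density at least
$$\tfrac12\exp\big\{-2-Y-\tfrac12|\langle\xi-1,\delta(g,g_1)\rangle|\big\}.\tag{A.7}$$
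For $g\in\mathcal E(g_1)$, the inner product has variance $2\|\delta\|^2/k\le2$.

*Step 3: the anchor is central with probability at least $c$.* Fix a central point $g_1$. The functions $S_0(\cdot,G)$ and $S_0(\cdot,g_1)$ differ by a constant, so (A.7) applies to the law of the anchor. The central points of $\mathcal E(g_1)$ have $\Pi$-mass at least $\frac14$. At each of them, the expectation of (A.7) is at least $c$ by Jensen's inequality.

*Step 4: given a central anchor, the round closes with probability at least $c$.* Let $\xi$ and $\xi'$ be the weights of batches (1) and (2). By (A.1), for every $g$,
$$-L(g)\le2+\big\{S^{(2)}_{2/k}(g,g_0)-S^{(1)}_{4/k}(g,g_0)\big\}+\big\{S^{(2)}_{2/k}(g_0,g')+S^{(1)}_{4/k}(g',g_0)\big\}.\tag{A.8}$$
With $u=f_{2/k}\{\delta(g,g_0)\}$, the first bracket equals
$$\tfrac12\Big\{\langle\xi'-\xi,u\rangle-\tfrac1k\sum_i\xi_iu_i^2\Big\}.$$

Let $\mathcal B$ be the event that $\xi_1+\dots+\xi_r\ge r/2$ for all $r\le p$. The running means form a reversed martingale, so Doob's inequality gives $\mathbb P(\mathcal B^c)\le4\operatorname{Var}(\xi_1)=8/k\le\frac18$. Since $u_i^2$ is nonincreasing in $i$, summation by parts shows that $\sum_i\xi_iu_i^2\ge\|u\|^2/2$ on $\mathcal B$, for all $g$. On $\mathcal B$, the first bracket is therefore at most
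$$Y'=\tfrac12\sup_g\big\{\langle\xi'-\xi,u\rangle-\tfrac1{2k}\|u\|^2\big\}.$$
Lemma B.1 gives $\mathbb EY'\le C$.

Now fix $g'\in\mathcal E(g_0)$ and write $\delta'=\delta(g',g_0)$. Since $|\delta'_i|\le\sqrt k$, inequality (A.2) bounds the second bracket of (A.8) by
$$T(g')=\tfrac12|\langle\xi-\xi',\delta'\rangle|+\tfrac1k\sum_i(2\xi_i+\xi_i')\,\delta_i'^2,\qquad\text{with }\ \mathbb ET(g')\le4 .$$
Combining these bounds with (A.7) for the law of $g'$, the closing probability is at least
$$\frac12\int_{\mathcal E(g_0)}\mathbb E\Big[1_{\mathcal B}\exp\big\{-5-Y-Y'-T(g')-\tfrac12|\langle\xi-1,\delta'\rangle|\big\}\Big]\,\Pi(dg').$$
Every subtracted term is nonnegative and has bounded mean. Jensen's inequality conditional on $\mathcal B$, together with (A.6), bounds this expression below by $c$.

*Step 5: exactness and cost.* Since $k_j\to\infty$ and $\bar\rho<\infty$, Steps 2–4 imply that $J<\infty$ almost surely. Let $\hat g\sim\Pi$ be independent of the rounds. By Step 1, the variable $\varphi_1\circ\dots\circ\varphi_j(\hat g)$ has law $\Pi$. It equals (2.3) whenever $J\le j$. Letting $j\to\infty$ proves that (2.3) has law $\Pi$.

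Each $\varphi_j$ is evaluated at most once. Its argument is the output that rounds $j+1,j+2,\dots$ would produce on their own, and so is independent of rounds $1,\dots,j$. By Proposition 2.1 and the comparison argument of Section A.2, round $j$ costs at most $Ck_jN$ products in expectation given $J\ge j$, including this evaluation.

Take $\theta=c_0$, and let $j_*$ be the first index with $k_j\ge32\bar\rho$. Since $(1+c_0)(1-c_0)<1$,
$$\sum_jk_j\,\mathbb P(J\ge j)\le\sum_{j<j_*}k_j+\sum_{j\ge j_*}k_j(1-c_0)^{j-j_*}\le C\bar\rho .$$
Proposition 2.2 supplies $\beta$ with $CN$ further products in expectation. ∎

### A.4 Proof of Theorem 2.4

Take $\Omega=\Lambda=I$. Let $X=A$ be a uniformly random orthogonal projection of rank $r$ or $r+1$ in $\mathbb R^{2r+1}$, and let
$$\tilde y=m=(4r\log2)^{1/2}\,Ae_1/\|Ae_1\|.$$
There are two distinct eigenvalues, so $N\le2$. At most $r+1$ of the $\delta_i$ are nonzero, and each is at most $\log2$ in absolute value on the support of $\pi$. Thus (A.2) gives $\bar\rho\le r+1$.

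We have $Q(3)-Q(1)=\frac r2\log2$. Hence $\Pi\{3\}$ is $\frac12$ for rank $r$ and $1/(1+\sqrt2)$ for rank $r+1$. These values differ by more than $0.085$.

Suppose the algorithm uses at most $T$ products in expectation on every such data set. Stop it after $\lceil100T\rceil$ products, and charge one more product for revealing $\tilde y$. The resulting algorithm makes $q=\lceil100T\rceil+1$ queries. Its output laws under the two ranks are at distance at least $0.085-2(0.02+0.01)=0.025$.

If $q>r/2$, we are done. Otherwise, condition on the random seed. The span of the queries and answers is invariant under $A$, and $A$ is known on it. We may therefore assume that each new query $v$ is a unit vector orthogonal to this span.

By induction and rotational invariance, after $j$ queries the restriction of $A$ to the complement is a uniformly random projection of rank $s$ or $s+1$ in dimension $2s+1$, where $s=r-j$. The next answer is $tv+\sqrt{t(1-t)}\,v'$. Here $v'$ is a uniform unit vector orthogonal to $v$ and the earlier span. The independent variable $t$ has law $\mathrm{Beta}(\frac s2,\frac{s+1}2)$ or $\mathrm{Beta}(\frac{s+1}2,\frac s2)$, according to the rank.

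With $\psi$ the digamma function, the Kullback–Leibler divergence between these laws is
$$\tfrac12\big\{\psi(\tfrac{s+1}2)-\psi(\tfrac s2)\big\}\le\tfrac12\big\{\psi(\tfrac s2+1)-\psi(\tfrac s2)\big\}=\tfrac1s\le\tfrac2r .$$
The chain rule and Pinsker's inequality give $0.025\le\sqrt{q/r}$, which proves the claim. ∎

### A.5 Proof of Proposition 2.5

Let $I_t=\{g:t-W\le\log g\le t\}$. The Dirichlet form of the window update at a function $F$ is
$$\mathcal D=\frac1W\int\Pi(I_t)\operatorname{Var}_\Pi(F\mid I_t)\,dt .$$
Let $K$ be the competing kernel. The two ends of any jump of $K$ lie together in $I_t$ for a set of $t$ of length at least $W/2$. Its Dirichlet form is therefore at most
$$\frac1W\int\!\iint_{I_t\times I_t}\{F(g)-F(g')\}^2\,\Pi(dg)K(g,dg')\,dt .$$
Center $F$ at its mean on $I_t$. The inequality $(a-b)^2\le2a^2+2b^2$ and reversibility bound the inner double integral by $4\Pi(I_t)\operatorname{Var}_\Pi(F\mid I_t)$. The display is thus at most $4\mathcal D$. ∎

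### A.6 Proof of Theorem 3.1

Let $g_*$ be the scale that generated the data. Its conditional law given the data is $\Pi$, so $\mathbb E\bar\rho=\mathbb E\rho(g_*)$. Define
$$Z(g_0)=\log\int e^{\Delta_{1/8}(g,g_0)}\,\Pi(dg)\ge0 .$$
By Lemma B.2, it suffices to prove
$$\mathbb EZ(g_*)^2\le C(1+H)^2.\tag{A.9}$$

Write $\delta=\delta(g,g_*)$ and $D(g)=\sum_i\min(\delta_i^2,1)$. Expand $\Omega^{1/2}\tilde y$ in the left singular vectors of $\Omega^{1/2}X\Lambda$. The log-likelihood ratio of $g$ to $g_*$ is then
$$\ell(g)=\tfrac12\sum_i\{\delta_i-\zeta_i^2f_1(\delta_i)\},$$
where the $\zeta_i$ are independent standard Gaussians, independent of $g_*$. Thus
$$e^{Z(g_*)}=\frac{\int e^{\ell+\Delta_{1/8}}\,d\pi}{\int e^{\ell}\,d\pi},\qquad 2(\ell+\Delta_{1/8})=\sum_i\{f_{1/8}(\delta_i)-\zeta_i^2f_1(\delta_i)\}.\tag{A.10}$$

*Step 1: the numerator.* For $t\le2$ we have
$$f_1(t)-f_{1/8}(t)\ge f_1(t)-f_{1/2}(t)=(e^{t/2}-1)^2\ge f_1(t)^2/14 .$$
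Put $u_i=f_1\{\min(\delta_i,2)\}$, so that $\|u\|^2\ge D/3$. With $\delta_i$ replaced by $\min(\delta_i,2)$, the sum in (A.10) is at most
$$\langle1-\zeta^2,u\rangle-\|u\|^2/14\le Y_1-D/84,$$
where $Y_1=\sup_g\{\langle1-\zeta^2,u\rangle-\|u\|^2/28\}$. Lemma B.1 gives $\mathbb EY_1^2\le C$.

The rest of the sum is
$$\int_2^\infty\sum_{i:\,\delta_i>s}\big(e^{s/8}-\zeta_i^2e^s\big)\,ds .$$
The index set is always an initial segment $\{1,\dots,r\}$. Uniformly in $g$, the rest is therefore at most
$$Y_2=\int_2^\infty\sum_{r=1}^p re^{s/8}\,1\Big\{\sum_{i\le r}\zeta_i^2<re^{-7s/8}\Big\}\,ds .$$
The Chernoff bound $\mathbb P(\chi_r^2\le rt)\le(et)^{r/2}$ and Minkowski's inequality give
$$\|Y_2\|_{L^2}\le\int_2^\infty e^{s/8}\sum_{r\ge1}re^{(1-7s/8)r/4}\,ds\le C\int_2^\infty e^{s/8-7s/32}\,ds\le C .$$
Consequently, for all $g$,
$$\ell(g)+\Delta_{1/8}(g,g_*)\le\tfrac12(Y_1+Y_2)-D(g)/168.\tag{A.11}$$

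*Step 2: the denominator.* Divide each band $B_j=(e^j,e^{j+1}]\cap(0,G]$ into consecutive cells whose endpoints are at distance $\|\delta\|=1$. The last cell in a band may be shorter. Within a band, every $|\delta_i|\le1$, and $\|\delta\|^2$ is superadditive over intervals. In particular, each band has finitely many cells.

Let $I_*$ be the cell containing $g_*$. For $g\in I_*$ we have $\|\delta\|\le1$, so
$$\ell(g)=-\Delta_1(g,g_*)+\tfrac12\langle1-\zeta^2,f_1(\delta)\rangle$$
has second moment at most $C$ given $g_*$. The same holds for its $\pi$-average $\bar\ell$ over $I_*$. Jensen's inequality gives $\int e^\ell d\pi\ge\pi(I_*)e^{\bar\ell}$. Together with (A.11), this yields
$$0\le Z(g_*)\le\tfrac12(Y_1+Y_2)-\bar\ell+\log V,\qquad V=\frac{\int e^{-D/168}\,d\pi}{\pi(I_*)}.\tag{A.12}$$

*Step 3: the ratio of prior masses.* Fix a band $B_j$ with cells $I_1,\dots,I_q$. Let $I_0$ and $I_{q+1}$ be the parts of $(0,G]$ below and above it. If $g_*\in I_l$ with $1\le l\le q$, and $g\in I_{l'}$, then at least $|l-l'|-2$ complete cells lie between them. Superadditivity and monotonicity give $D(g)\ge|l-l'|-2$. Hence
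$$\mathbb E[V1\{g_*\in B_j\}]\le\sum_{l=1}^q\sum_{l'=0}^{q+1}\pi(I_{l'})\,e^{-(|l-l'|-2)/168}\le C .$$
Applying the Cauchy–Schwarz inequality in each band gives
$$\mathbb E\sqrt V\le C\sum_j\pi(B_j)^{1/2}=Ce^H .$$
So $\mathbb P(\log V>2H+t)\le Ce^{-t/2}$, and (A.12) implies (A.9). ∎

### A.7 Proof of Theorem 3.2

*Step 1: Brownian representation.* Generate $g_*$ and $\beta$ from the prior. Let $W_i(t)=t\,x_i^\top\beta+B_i(t)$, with independent standard Brownian motions $B_i$. Let $\omega_i$ be the exit time of $W_i$ from $(-\frac12,\frac12)$, and set $y_i=\frac12+W_i(\omega_i)$.

At zero drift, the exit side is uniform and independent of $\omega_i$. The time $\omega_i$ has Laplace transform $1/\cosh\sqrt{s/2}$, which defines the $\mathrm{PG}(1,0)$ law. By Girsanov's theorem, the stopped path with drift has relative density
$$\exp\big\{(y_i-\tfrac12)\,x_i^\top\beta-\tfrac12\omega_i(x_i^\top\beta)^2\big\}.$$
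Thus $(y,\omega)$ follows the augmented logistic model, and the conditional law of $g_*$ given the entire stopped paths is $\Pi$.

Put $w^{-1}=96(1+\sigma)\log(2n)$, and let $\mathcal A$ be the event that $w<\omega_i\le3\log(2n)$ for all $i$. Gaussian tails and the reflection principle give
$$\mathbb P(\omega_i\le w)\le2e^{-1/(32w^2\sigma^2)}+2e^{-1/(32w)}\le4(2n)^{-3}.$$
Drift tilts the law of $\omega_i$ by a decreasing function, so $\mathbb Ee^{\omega_i}\le1/\cos(2^{-1/2})<2$. A union bound now gives $\mathbb P(\mathcal A^c)\le n^{-2}$.

*Step 2: transfer from a Gaussian experiment.* The observations $W_i(w)/w$ follow the model of Theorem 3.1 with $\Omega=wI$. Mark the quantities for that model with a superscript $w$. Draw $\hat g\sim\Pi^w$ using an independent uniform variable, and set
$$F(g)=\exp\{\Delta^w_{1/8}(g,\hat g)-Z^w(\hat g)\},\qquad F'=\exp\{\Delta^w_{1/8}(\hat g,g_*)-Z^w(g_*)\}.$$
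Given the Gaussian observations, $g_*$ and $\hat g$ are independent draws from $\Pi^w$. Hence $\mathbb EF(g_*)=\mathbb EF'=1$, and (A.9) applies to both $Z^w(g_*)$ and $Z^w(\hat g)$.

On $\mathcal A$, the Gaussian observations are determined by the stopped paths. Conditioning on those paths and the uniform variable gives
$$\mathbb E\Big[1_{\mathcal A}\int F\,d\Pi\Big]=\mathbb E[1_{\mathcal A}F(g_*)]\le1 .$$
By (A.1), we have $\Delta^w_{1/16}(g,g_*)\le\Delta^w_{1/8}(g,\hat g)+\Delta^w_{1/8}(\hat g,g_*)$. Therefore
$$0\le Z':=\log\int e^{\Delta^w_{1/16}(g,g_*)}\,\Pi(dg)\le Z^w(\hat g)+Z^w(g_*)+\log F'+\log\int F\,d\Pi .$$
On $\mathcal A$, the last two terms have exponential upper tails by Markov's inequality. So $\mathbb E[1_{\mathcal A}Z'^2]\le C(1+H)^2$.

*Step 3: comparison of spectra.* On $\mathcal A$ we have $A\preceq MA^w$, where $M=3\log(2n)/w\ge1$. Hence $a_i\le Ma_i^w$. From (A.3) and the definition of $\delta_i$,
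$$|\delta_i|\le\min\big(M|\delta_i^w|,\ |\delta_i^w|+\log M\big)\le\eta(|\delta_i^w|),$$
where $\eta(t)=Mt$ for $t\le1$ and $\eta(t)=t+M-1$ for $t>1$. We claim that, for $\alpha\le1$ and $\alpha'=\alpha/(4M^2)$,
$$\Delta_{\alpha'}\le\Delta^w_\alpha.\tag{A.13}$$

The variables $\delta_i$ and $\delta_i^w$ have the same sign. After differentiating each summand in $t=|\delta_i^w|$, it suffices to check that
$$\eta'(t)\,|e^{\pm\alpha'\eta(t)}-1|\le|e^{\pm\alpha t}-1| .$$
For $t>1$, this follows from $\eta'=1$ and $\alpha'\eta(t)\le\alpha t$. For $t<1$, the left side is at most $2\alpha'M^2t=\alpha t/2$, and the right side is at least $\alpha t/2$. This proves (A.13).

Apply Lemma B.2 with the eigenvalues $a_i^w$ and the measure $\Pi$, and then use (A.13). On $\mathcal A$, we obtain $\rho(g_*)\le CM^2(1+Z')^2$. Hence
$$\mathbb E[1_{\mathcal A}\,\rho(g_*)]\le C(1+H)^2(1+\sigma)^2\log^4(2n).$$

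On $\mathcal A^c$, use (2.5). Since $\kappa\le1+\sigma^2\sum_i\omega_i$, we have $\mathbb E\kappa\le1+n\sigma^2$. So $\log\kappa$ has an exponential tail beyond $\log(1+n\sigma^2)$. The Cauchy–Schwarz inequality gives
$$\mathbb E[1_{\mathcal A^c}\,\rho(g_*)]\le n\,\mathbb P(\mathcal A^c)^{1/2}\,\{\mathbb E(1+\log\kappa)^4\}^{1/2}\le C(1+\sigma)^2\log^2(2n).$$
Adding the two bounds and using $\mathbb E\bar\rho=\mathbb E\rho(g_*)$ completes the proof. ∎

## Appendix B. Auxiliary lemmas

The first lemma is a standard chaining argument. It applies without a dimension factor because the curve is monotone in every coordinate.

**Lemma B.1.** *Let $e\in\mathbb R^p$ have independent centered coordinates with $\|e_i\|_{L^8}\le b$. Let $u:(0,G]\to\mathbb R^p$ be deterministic and continuous, with nonincreasing coordinates and $u(g_0)=0$ for some $g_0$. For $a>0$, the variable*
$$Y=\sup_g\big\{\langle e,u(g)\rangle-a\|u(g)\|^2\big\}\ge0$$
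*satisfies $\|Y\|_{L^2}\le Cb^2/a$.*

*Proof.* By scaling, assume $a=b=1$. It suffices to consider one side of $g_0$. There each coordinate keeps its sign and is monotone in absolute value, so
$$\|u(g)-u(g')\|^2\le\big|\,\|u(g)\|^2-\|u(g')\|^2\big| .$$
We may thus write $\langle e,u(g)\rangle=M(v)$ with $v=\|u(g)\|^2$, and extend $M$ continuously as a constant beyond the range of $v$. The Marcinkiewicz–Zygmund inequality gives $\|M(v)-M(v')\|_{L^8}\le C|v-v'|^{1/2}$. Chaining over the dyadic points of $[0,T]$ yields
$$\Big\|\sup_{v\le T}|M(v)|\Big\|_{L^8}\le C\sum_{j\ge0}2^{j/8}(2^{-j}T)^{1/2}\le C\sqrt T .$$
Therefore, for $t>0$,
$$\mathbb P\Big(\sup_v\{M(v)-v\}>t\Big)\le\sum_{j\ge0}\mathbb P\Big(\sup_{v\le2^{j+1}t}M(v)>2^jt\Big)\le Ct^{-4}.$$
Integrating the tail proves the claim. ∎

**Lemma B.2.** *Let $\mu$ be a probability measure on $(0,G]$, and put $Z=\log\int e^{\Delta_{1/16}(g,g_0)}\mu(dg)$. Then $\int e^{\Delta_\alpha(g,g_0)}\mu(dg)\le2$ for all $\alpha\le c/(1+Z)^2$.*

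*Proof.* Let $\alpha\le1/32$. For $t\ge0$, the derivative of $(f_{1/16}-f_\alpha)(\pm t)$ is $|e^{\pm t/16}-e^{\pm\alpha t}|$. This is at least $e^{-1}(1-e^{-t/32})$ when $t\le1/\alpha$. Hence, for all real $t$,
$$f_{1/16}(t)-f_\alpha(t)\ge c\min(t^2,|t|,1/\alpha).$$
Put $\Gamma(g)=\sum_i\min(\delta_i^2,|\delta_i|)$ with $\delta=\delta(g,g_0)$. Take $K=C(1+Z)\ge1$ and $\alpha=1/(32K^2)$.

Where $\Gamma>K$, we have $\Delta_\alpha\le\Delta_{1/16}-cK$. This region contributes at most $e^{Z-cK}\le\frac12$ to the integral if $C$ is large enough.

Where $\Gamma\le K$, every $|\delta_i|\le K$ and $\|\delta\|^2\le K^2$. Then (A.2) gives $\Delta_\alpha\le1/64$.

The integral is thus at most $\frac12+e^{1/64}<2$. Monotonicity in $\alpha$ completes the proof. ∎
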